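# COMPRESSED SENSING WITH SIDE INFORMATION SEEN THROUGH AN UNKNOWN BLUR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the recovery of a $k$-sparse signal of length $n$ from Gaussian measurements and one reference, which is the signal passed through an unknown filter plus interference of bounded energy. The filter may have $n$ taps and need not be invertible. The support is arbitrary, and the nonzero amplitudes are i.i.d. and symmetric, with bounded density and finite fourth moment.

Let $D$ be the inverse noise bandwidth of the filter. It equals $3$ for a three-tap average and $1$ for every shift or all-pass filter. If $k$ exceeds a fixed power of $D\ln n$, we show that a weighted $\ell_1$ minimization with efficiently computed weights recovers the signal, with probability $0.99$, from $O(k\ln(2D))$ measurements. At a fixed level of measurement noise, and for $D$ between a large constant and $n/k$, this order is necessary even when the filter is known. The upper bound extends to several kinds of spatially varying blur and motion.

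***Index Terms*—** Blind deconvolution, compressed sensing, phase retrieval, side information, weighted $\ell_1$ minimization.

## 1. INTRODUCTION

In compressed sensing (CS), $\ell_1$ minimization recovers a $k$-sparse vector $x\in\mathbb R^n$ from about $k\ln(n/k)$ Gaussian measurements $y=Ax$. The logarithm pays for locating the support, so a reference signal $w$ that carries this information should remove it.

The standard methods compare $w$ with $x$ coordinate by coordinate. Ravazzi and Magli [1] derive from a Laplace mixture model the program

$$\min_z \sum_t \lambda_t|z_t|\quad\text{s.t. } Az=y, \tag{1}$$

with small weights where $|w_t|$ is large. Their bound on the number of measurements becomes close to $k$ when $\|w-x\|$ is below half the smallest nonzero amplitude. The analyses of $\ell_1$-$\ell_1$ minimization [2], modified CS [3] and message passing with side information [4] also assume an aligned reference.

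A previous video frame or the output of a neighboring sensor is usually displaced and blurred. The last experiment in [1] uses such a reference, a three-tap average of $x$. It shows a large gain, although the closeness condition fails. This raises the question of how much a blurred reference is worth when the blur is unknown.

Earlier work treats restricted distortions. A single cyclic shift is estimated in [5], and an earth mover's penalty is studied experimentally in [6]. Guarantees for blind deconvolution use known subspaces [7], short filters [8] or many observations [9]. An unknown all-pass filter preserves only the Fourier magnitudes of $x$. From those alone, the algorithm of [10] recovers most signals of sparsity up to about $\sqrt n$.

In this paper we allow

$$w=h*x+b,\qquad \max_\omega|\hat h(\omega)|\le1,\qquad \|h\|^2\ge 1/D,\qquad \|b\|^2\le k, \tag{2}$$

where $h$ and $b$ are otherwise arbitrary. The support of $x$ is arbitrary too, and its amplitudes are random with unit variance. We prove that $O(k\ln (2D))$ measurements suffice in polynomial time, provided $k$ exceeds a fixed power of $D\ln n$. For noisy measurements we prove a matching lower bound, filter by filter, in the worst case over the support and $b$. In this setting, not knowing the $n$ taps of $h$ costs only a constant factor.

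The decoder keeps the form (1), but its weights depend on both $w$ and $y$. The measurements give a weak cue about the support, with a constant fraction of false alarms. Convolution with a modified autocorrelation of $w$ sharpens the cue. Repeating this step removes almost all the false alarms without estimating the filter.

Iterative sharpening of a weak cue is familiar from the hidden clique problem [11]. We also borrow the splitting of a Gaussian observation into independent copies [12], and the use of added noise to control dependence between adaptive steps [13]. The last stage is the Gaussian width analysis of [14].

## 2. SUPPORT DETECTION FROM A BLURRED REFERENCE

### 2.1. Modeling the signal and the reference

Indices belong to $\mathbb Z_n$. Put $\chi_t(\omega)=\mathrm e^{2\pi \mathrm i\omega t/n}$ and $\hat f=\sum_tf_t\overline{\chi_t}$. We write $\operatorname{avg}$ for the average over the $n$ frequencies, so that $\operatorname{avg}|\hat f|^2=\|f\|^2$. Circular convolution is denoted by $*$, and

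$$\|f\|_{\rm op}=\max_\omega|\hat f(\omega)|,\qquad (f\star g)(\tau)=\sum_if(i+\tau)g(i).$$

Products and scalar functions of vectors act entrywise. The letters $c,C$ denote positive absolute constants.

Fix a set $S$ of size $k$. The signal vanishes outside $S$. Its entries on $S$ are i.i.d. and symmetric, with variance $1$, fourth moment at most $K$ and density at most $K$. Laplace and Gaussian amplitudes qualify. We observe

$$y=Ax+\sigma\zeta,\qquad w=\sum_{t\in S}x_tc_t+b. \tag{3}$$

Here $A\in\mathbb R^{m\times n}$ and $\zeta$ have standard Gaussian entries, independent of each other and of $x$, and $0\le\sigma\le\sqrt k$. The real vectors $c_t$ and $b$ are deterministic and unknown. The vector $c_t$ is the response to a unit spike at $t$.

**Definition 1.** *For $L\ge1$, the reference is $L$-coherent if $\|b\|^2\le k$ and, for every $t\in S$, we have $\|c_t\|_{\rm op}\le1$ and $|\rho_t|\ge1/L$, where*

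$$\rho_t=\frac1k\sum_{i\in S}\big[(c_t\star c_i)(t-i)+(c_t\star c_i)(i-t)\big].$$

Write $c_t=h_t(\cdot-t)$, so that $h_t$ is the filter applied to spike $t$. The first term in the bracket is then $\langle h_t,h_i\rangle$.

**Proposition 1.** *Suppose $\|b\|^2\le k$.*

*(i) The reference (2) is $2D$-coherent if $k\ge8D^2$.*

*(ii) Let $S$ be partitioned into parts of size at least $k/P$. Let each part have its own nonnegative filter of unit mass, with at most $D$ taps placed anywhere. Then the reference is $PD$-coherent.*

*(iii) Let each spike have its own nonnegative filter of unit mass, all supported in one unknown interval of $D\le n/2$ positions. Then the moving average of $w$ over $2D$ positions is $4D$-coherent.*

*Proof.* In (i), $\rho_t=\|h\|^2+k^{-1}\sum_{i\in S}(h\star h)(2i-2t)$. Doubling is at most two-to-one on $\mathbb Z_n$, and $\|h\star h\|\le1$. Hence the second term has modulus at most $\sqrt{2/k}\le 1/(2D)$.

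In (ii) and (iii), all terms of $\rho_t$ are nonnegative. In (ii), at least $k/P$ indices $i$ give $\langle h_t,h_i\rangle\ge1/D$. In (iii), the averaged filters all equal $1/(2D)$ on $D$ common positions. ∎

### 2.2. Estimation of the support

The decoder is given $k,K,L,\sigma$ and a failure probability $\epsilon\in(0,1/2)$. For a large absolute constant $C_0$, set

$$B=C_0KL/\epsilon,\qquad \ell_1=B^{50},\qquad \ell_{j+1}=\ell_j^{50}.$$

Let $J\ge1$ be the least index with $\ell_J\ge\ln n$. We assume $n\ge3$ and

$$k\ge(B\ln n)^{2500}, \tag{4}$$

which gives $k\ge\ell_J^{50}$. Define

$$\mu_0^2=128\ln(2\ell_1^{50}),\qquad \mu_j=1/\ell_j\quad(j\ge1),\qquad s=\sum_{j=0}^J\mu_j^2 .$$

Then $s\le C\ln B\le B$.

**The cue.** Let $A_1,y_1$ consist of the first $m_1=\lceil s(k+\sigma^2)\rceil$ measurements, and put $r=A_1^{\mathsf T}y_1/\|y_1\|$. Append $J$ independent standard Gaussian vectors to $r$. Mix these $J+1$ vectors by an orthogonal matrix with first column $(\mu_0,\dots,\mu_J)/\sqrt s$, and call the results $r^0,\dots,r^J$.

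**The kernel.** Put $W=\hat w/\sqrt k$, and define the real vector $a$ by

$$\hat a=1-\exp(-|W|^2/B^4). \tag{5}$$

Let $a_j$ be $a$ with its entries clipped to $[-\ell_j^{-12},\ell_j^{-12}]$.

**The iteration.** Let $\psi(g)=\min\{1,(|g|-1)_+\}$. With independent standard Gaussian vectors $\xi^1,\dots,\xi^J$, compute

$$p^0=\psi(8r^0/\mu_0),\qquad G^j=a_j*(p^{j-1}\sin r^j)+\ell_j^{-10}\xi^j,\qquad p^j=\psi(\ell_j^{9}G^j). \tag{6}$$

The output is the increasing sequence of support estimates

$$N_j=\{t:\ p^i_t\ge 1/2\text{ for all }j\le i\le J\},\qquad 1\le j\le J.$$

The main costs are one product with $A_1^{\mathsf T}$ and $O(J)$ fast Fourier transforms.

## 3. COMPRESSED SENSING WITH BLURRED PRIOR INFORMATION

Set $\lambda_t^2=100\ln\ell_j$ if $j$ is the least index with $t\in N_j$. Set $\lambda_t^2=2\ln n$ if there is no such index. Using the remaining $m_2=m-m_1$ measurements $A_2,y_2$, let $\tilde x$ solve

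$$\min_z\sum_t\lambda_t|z_t|\quad\text{s.t. }\|A_2z-y_2\|\le2\sigma\sqrt{m_2}. \tag{7}$$

**Theorem 1.** *In the model of Section 2.1, let the reference be $L$-coherent and let (4) hold. If*

$$m\ge Ck\ln(KL/\epsilon),$$

*then $\|\tilde x-x\|\le8\sigma$ with probability at least $1-\epsilon$. In particular, recovery is exact when $\sigma=0$.*

The probability is over the amplitudes, the measurements and the decoder's randomness. The support, the responses and the interference are fixed arbitrarily.

**Corollary 1.** *Fix $K,\epsilon$ and $\theta>0$, and let $k\ge n^\theta$. For every reference (2), with the bound $D$ known, $O\big(k\ln(2\min\{D,n/k\})\big)$ measurements give the conclusion of Theorem 1 in polynomial time.*

*Proof.* If $D\le n/k$ and (4) holds with $L=2D$, use Proposition 1(i). Otherwise $\ln(2n/k)=O(\ln (2D))$, and unweighted $\ell_1$ minimization suffices [14]. ∎

The decoder reads the reference only through $|\hat w|$. Taking $w=x$ therefore gives a result on phase retrieval.

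**Corollary 2.** *Fix $K$ and $\epsilon$, and assume (4) with $L=2$. For every support, the Fourier magnitudes of $x$ and $O(k)$ noiseless Gaussian measurements determine $x$ in polynomial time, with probability at least $1-\epsilon$.*

Without measurement noise, exhaustive search needs only $k+1$ measurements. We therefore state the converse with noise.

**Theorem 2.** *Let the amplitudes be standard Gaussian and let $\sigma=\sqrt k/800$. Let $h$ be any filter with $\|h\|_{\rm op}\le1$ and $\|h\|^2=1/D$, where $k,D,n/k\ge C$. Suppose a decoder that knows $h$ attains $\|\tilde x-x\|\le8\sigma$ with probability at least $0.9$, for every support and every $b$ in (2). Then*

$$m\ge ck\ln\min\{D,n/k\}.$$

## 4. PROOFS

In Sections 4.1–4.3 we analyze (6) with the *ideal cues*

$$r^j=\mu_jx+z^j, \tag{8}$$

where the $z^j$ are independent standard Gaussian vectors. Section 4.4 returns to the actual cues.

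Given $x$ and the earlier rounds, the vector $p^{j-1}\sin r^j$ has independent entries and mean

$$u^j=\mathrm e^{-1/2}p^{j-1}\sin(\mu_jx).$$

This mean is supported on $S$ and satisfies $\|u^j\|_\infty\le1$.

### 4.1. Properties of the kernel

For $t\in S$ and a fixed vector $u$, define

$$\Gamma_t(x,u)=\frac{\partial(a*u)_t}{\partial x_t}=\frac{2}{B^4\sqrt k}\operatorname{avg}\Big[\mathrm e^{-|W|^2/B^4}\operatorname{Re}(\overline W\hat c_t)\,\hat u\,\chi_t\Big]. \tag{9}$$

The first two derivatives of $\hat a(\omega)$ in $x_t$ are bounded by $k^{-1/2}$ and $k^{-1}$. Hence

$$|\Gamma_t(x,u)|\le\|u\|/\sqrt k,\qquad |\partial_{x_t}\Gamma_t(x,u)|\le\|u\|/k. \tag{10}$$

**Lemma 1.** *We have $\|a_j\|\le1$ and $\|a_j\|_{\rm op}\le2\ell_j^{12}$. If $x_t$ increases by $\delta\in[0,1]$, the change $\mathrm da_j$ of $a_j$ satisfies*

$$\|\mathrm da_j\|\le\delta/\sqrt k,\qquad \|\mathrm da_j\|_{\rm op}\le3\ell_j^{12}\delta/\sqrt k .$$

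*For $u$ supported on $S$ with $\|u\|_\infty\le1$, it also satisfies*

$$|(\mathrm da_j*u)_t-\delta\,\Gamma_t(x,u)|\le2\ell_j^{12}\delta/\sqrt k.$$

*For fixed $x$ and $j\ge1$, the vector $p^j$ is an $\ell_j^{23}$-Lipschitz function of $(r^0,\dots,r^j,\xi^1,\dots,\xi^j)$ in the Euclidean norms.*

*Proof.* Since $0\le\hat a\le1$, both $\|a\|$ and $\|a\|_{\rm op}$ are at most $1$. Thus $a-a_j$ has at most $\ell_j^{24}$ nonzero entries and $\ell_1$ norm at most $\ell_j^{12}$. This proves the first two bounds.

The change of $a$ has both norms at most $\delta/\sqrt k$. Clipping and its remainder are $1$-Lipschitz. The change of $a-a_j$ has at most $2\ell_j^{24}$ nonzero entries, so its $\ell_1$ norm is at most $\sqrt2\,\ell_j^{12}\delta/\sqrt k$. Together with Taylor's formula and (10), this gives the three bounds on $\mathrm da_j$.

Finally, the Lipschitz constants $\Lambda_j$ of $p^j$ satisfy $\Lambda_0\le1$ and $\Lambda_j\le\ell_j^9[2\ell_j^{12}(\Lambda_{j-1}+1)+1]$. Induction gives $\Lambda_{j-1}\le\ell_j$ and $\Lambda_j\le\ell_j^{23}$. ∎

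### 4.2. False alarms

Put $\alpha_0=\ell_1^{-50}$ and $\alpha_j=\mathrm e^{-\ell_j}$ for $j\ge1$. Then $\alpha_j\le\ell_{j+1}^{-50}$ and $\alpha_J\le1/n$.

**Lemma 2.** *For every $x$ there are sets $E_j\supseteq S$, with $E_0=S$ and $|E_j|\le\ell_j^{45}k$ for $j\ge1$, such that*

$$\mathbb P(p^j_t>0\mid x)\le\alpha_j\qquad(t\notin E_j).$$

*Proof.* Condition on $x$. The case $j=0$ is the Gaussian tail bound. For $j\ge1$, write $\ell=\ell_j$ and set

$$E_j=S\cup\{t:(a_j^2*\mathbf 1_{E_{j-1}})_t>\ell^{-24}\}\cup\{t:|(a_j*\mathbb Eu^j)_t|>\ell^{-10}\}.$$

We have $|E_{j-1}|\le\ell k$ and $\|a_j*\mathbb Eu^j\|^2\le4\ell^{24}k$. Therefore $|E_j|\le(1+\ell^{25}+4\ell^{44})k\le\ell^{45}k$.

Fix $t\notin E_j$, and put

$$M=(a_j*u^j)_t,\qquad V=\Big(\sum_ia_j(t-i)^2(p_i^{j-1})^2\Big)^{1/2}.$$

Then $|\mathbb EM|\le\ell^{-10}$ and $\mathbb EV^2\le\alpha_{j-1}+\ell^{-24}\le\ell^{-20}$.

Both quantities are $\ell^{-12}$-Lipschitz in $p^{j-1}$. For $V$ this follows from the clipping. For $M$ it follows from $\sum_{i\in S}a_j(t-i)^2\le\ell^{-24}$. By Lemma 1, both are $\ell^{-11}$-Lipschitz functions of independent standard Gaussian variables. Gaussian concentration gives $|M|,V\le2\ell^{-10}$, except with probability $3\mathrm e^{-\ell^2/2}$.

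Given the earlier rounds, $G^j_t-M$ is subgaussian with variance proxy $V^2+\ell^{-20}$, by Hoeffding's lemma. Since $p_t^j>0$ requires $|G_t^j|>\ell^{-9}$, its probability is at most $C\mathrm e^{-c\ell^2}\le\mathrm e^{-\ell}$. ∎

### 4.3. Missed detections

We first show that the derivative (9) is bounded away from zero at nearly all support points.

**Lemma 3.** *With probability at least $1-\epsilon/4$, we have $\|x\|_4^4\le Bk$, and all but $B^2$ indices $t\in S$ satisfy*

$$|\Gamma_t(x,v)|\ge B^{-5}\qquad\text{for both }v=x\text{ and }v=p^0x.$$

*Proof.* The bound on $\|x\|_4$ follows from Markov's inequality.

For either choice of $v$, the pairs $(v_i,x_i)$, $i\in S$, are i.i.d. They are centered by symmetry, and $|v_i|\le|x_i|$. Moreover $q=\mathbb Ev_ix_i\ge1/2$, because $p_i^0=1$ whenever $|x_i|\ge1/2$ and $|z^0_i|\le\mu_0/4$.

Deleting the exponential from $B^4\Gamma_t(x,v)$ leaves

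$$Y_t=\frac1k\sum_{i\in S}v_i\big[(c_t\star w)(t-i)+(c_t\star w)(i-t)\big].$$

By (3), we can write $Y_t=\sum_{i,i'}\beta_{ii'}v_ix_{i'}+\sum_i\beta_iv_i$, with deterministic coefficients and $\sum_i\beta_{ii}=\rho_t$. Since $\|c_t\star c_{i'}\|\le1$ and $\|c_t\star b\|^2\le k$, both $\sum\beta_{ii'}^2$ and $\sum\beta_i^2$ are at most $4/k$. Consequently

$$\mathbb EY_t=q\rho_t,\qquad \operatorname{Var}Y_t\le CK/k.$$

By Chebyshev's inequality, the expected number of $t\in S$ with $|Y_t|<3/(8L)$ is at most $CKL^2$.

Next, $1-\mathrm e^{-g}\le g^{1/4}$ for $g\ge0$. Hence, simultaneously for all $t$,

$$|B^4\Gamma_t(x,v)-Y_t|\le\frac2B\operatorname{avg}\Big[|W|^{3/2}\,|\hat v|/\sqrt k\Big].$$

We have $\mathbb E\operatorname{avg}|W|^2\le2$ and $\mathbb E|\hat v(\omega)|^4\le(K+3)k^2$. By Hölder's inequality, the right side has mean at most $CK^{1/4}/B$.

For large $C_0$, Markov's inequality shows that, with the stated probability, this error is at most $1/(8L)$ and there are at most $B^2$ exceptional indices. The other indices satisfy $|\Gamma_t(x,v)|\ge1/(4LB^4)\ge B^{-5}$. ∎

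A nonzero derivative and a bounded density suggest that $G_t^j$ is rarely small. The difficulty is that $p^{j-1}$ also depends on $x_t$, and this dependence could cancel the derivative. The added noises $\xi^i$ prevent such a cancellation by hiding small changes of $x_t$ from the earlier rounds.

**Lemma 4.** *For $1\le j\le J$ and $t\in S$,*

$$\mathbb P\big(p_t^j<1,\ |\Gamma_t(x,u^j)|\ge2\ell_j^{-2}\big)\le4\ell_j^{-2}.$$

*Proof.* Write $\ell=\ell_j$ and $\Delta=\ell^{-3}$. Condition on all amplitudes except $x_t$. Let $x^\circ$ be $x$ with $x_t$ rounded down to a multiple of $\Delta$.

*Step 1: replaying the iteration.* Let $\mathcal D$ consist of $r^0,\dots,r^j$ and $\xi^j$, together with $G^i$ on $S$ and $\xi^i$ off $S$ for $1\le i<j$. Let $Q_x$ be the law of $\mathcal D$ when the signal is $x$.

Given $\mathcal D$, we can replay (6) with the kernel of either $x$ or $x^\circ$. For $i<j$, we read $p^i$ on $S$ from the data and compute it off $S$ by (6). Let $\mathrm d$ denote the difference between the two replays, and put

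$$H^i=a_i*(p^{i-1}\sin r^i).$$

Then $\mathrm dp^0=0$. For $1\le i<j$, the vector $\mathrm dp^i$ vanishes on $S$ and satisfies $|\mathrm dp^i|\le\ell_i^9|\mathrm dH^i|$ entrywise.

*Step 2: comparing the replays.* Fix $x$ and take expectations under $Q_{x^\circ}$. Given the data of the earlier rounds, $\sin r^i$ has independent entries, centered off $S$. Therefore the conditional mean of $\mathrm dH^i$ is $\mathrm da_i*u^i(x^\circ)$. By Lemma 1, its squared norm is at most $9\ell_i^{24}\Delta^2$. The conditional variance of $\mathrm dH^i$ at position $\tau$ is at most

$$2\Delta^2/k+2\big(a_i(x^\circ)^2*(\mathrm dp^{i-1})^2\big)_\tau. \tag{11}$$

Let $\|f\|_{(k)}$ be the sum of the $k$ largest entries of $|f|$. This norm is shift invariant, so convolution with $a_i(x^\circ)^2$, which has mass at most $1$, cannot increase it. Thus

$$\|\mathbb E(\mathrm dH^i)^2\|_{(k)}\le(9\ell_i^{24}+2)\Delta^2+2\|\mathbb E(\mathrm dp^{i-1})^2\|_{(k)}.$$

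Induction gives, for $1\le i<j$,

$$\|\mathbb E(\mathrm dH^i)^2\|_{(k)}\le\ell_i^{25}\Delta^2,\qquad \|\mathbb E(\mathrm dp^i)^2\|_{(k)}\le\ell_{i+1}\Delta^2. \tag{12}$$

*Step 3: comparing the laws.* Given $r^i$ and the earlier data, $G^i$ on $S$ is Gaussian with mean $H^i$ and covariance $\ell_i^{-20}I$. The chain rule for relative entropy and (12) give

$$\mathrm{KL}(Q_{x^\circ}\|Q_x)\le\frac{\Delta^2}{2}\Big(s+\sum_{1\le i<j}\ell_i^{45}\Big)\le\ell\Delta^2.$$

By Pinsker's inequality, the total variation distance is at most $\ell^{-2}$. At this cost we may draw $\mathcal D$ from $Q_{x^\circ}$. Then $\mathcal D$ is independent of the position of $x_t$ within its rounding interval.

*Step 4: linearizing the last round.* Put $\Gamma^\circ=\Gamma_t(x^\circ,u^j(x^\circ))$. By (10), it differs from $\Gamma_t(x,u^j(x))$ by at most $2\Delta/\sqrt k$. So the event in the lemma implies $|\Gamma^\circ|\ge\ell^{-2}$.

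Let $Z$ be $\mathrm dH_t^j$ minus its conditional mean. In (11), separate the $k$ largest entries of $\mathbb E(\mathrm dp^{j-1})^2$ from the others. The clipping and (12) give

$$\mathbb EZ^2\le2\Delta^2/k+2(\ell^{-24}+1/k)\,\ell\Delta^2\le\ell^{-20}.$$

Hence $|Z|\le\ell^{-9}$, except with probability $\ell^{-2}$. Lemma 1 and $k\ge\ell^{50}$ give

$$\big|G_t^j(x)-G_t^j(x^\circ)-(x_t-x_t^\circ)\Gamma^\circ-Z\big|\le\ell^{-9}.$$

The condition $p_t^j<1$ means $|G_t^j(x)|<2\ell^{-9}$. It remains to bound the probability that

$$|\Gamma^\circ|\ge\ell^{-2},\qquad \big|G_t^j(x^\circ)+(x_t-x_t^\circ)\Gamma^\circ\big|\le4\ell^{-9}.$$

For fixed $x^\circ$ and $\mathcal D$, these conditions confine $x_t$ to an interval of length $8\ell^{-7}$. At most $3\ell^4$ rounding intervals meet $[-\ell,\ell]$, and $\mathbb P(|x_t|>\ell)\le\ell^{-2}$. Adding all contributions gives $3\ell^{-2}+24K\ell^{-3}\le4\ell^{-2}$. ∎

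**Lemma 5.** *With probability at least $1-\epsilon/4-\sum_j8/\ell_j$,*

$$|\{t\in S:p_t^j<1\}|\le k/\ell_j\qquad(1\le j\le J). \tag{13}$$

*Proof.* By Markov's inequality, the event in Lemma 4 occurs for at most $k/(2\ell_j)$ indices, except with probability $8/\ell_j$. Assume this for every $j$, together with the conclusion of Lemma 3. We proceed by induction on $j$.

Take $v=p^0x$ if $j=1$, and $v=x$ otherwise. Since $|\sin g-g|\le g^2$,

$$\|\mathrm e^{1/2}\ell_ju^j-p^{j-1}x\|\le\sqrt{Bk}/\ell_j.$$

For $j\ge2$, the induction hypothesis and Hölder's inequality give

$$\|(1-p^{j-1})x\|\le(k/\ell_{j-1})^{1/4}(Bk)^{1/4}\le B^{-12}\sqrt k.$$

In both cases, $\|\mathrm e^{1/2}\ell_ju^j-v\|\le B^{-6}\sqrt k$. Since $\Gamma_t$ is linear in its second argument, (10) and Lemma 3 show that all but $B^2$ indices satisfy

$$|\Gamma_t(x,u^j)|\ge\mathrm e^{-1/2}\ell_j^{-1}(B^{-5}-B^{-6})\ge2\ell_j^{-2}.$$

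The number of missed indices is therefore at most $k/(2\ell_j)+B^2\le k/\ell_j$. ∎

### 4.4. Proof of Theorem 1

*Size of the ideal estimates.* Condition on $x$, and let $N_j^+=\{t:p_t^i>0\text{ for all }j\le i\le J\}$. If $t\notin E_j$, then either $t\notin E_J$, or $t\in E_{i+1}\setminus E_i$ for some $j\le i<J$. Lemma 2 gives

$$\mathbb E|N_j^+|\le|E_j|+\sum_{i=j}^{J-1}\alpha_i|E_{i+1}|+n\alpha_J\le2\ell_j^{45}k.$$

Thus $|N_j^+|\le\ell_j^{46}k$ for all $j$, except with probability $\sum_j2/\ell_j$.

*The actual cue.* Put $\bar x=x/\|x\|$. Given $x$ and $y_1$, the component of $r$ orthogonal to $\bar x$ is standard Gaussian on $\bar x^\perp$. Complete it to a standard Gaussian vector $z$ independent of $x$. Then

$$r=\sqrt s\,x+z+d\,\bar x$$

for a scalar $d$.

By Gaussian regression, $\langle r,\bar x\rangle$ has the conditional law of $\varrho\|g\|+\sqrt{1-\varrho^2}\,g'$. Here $\varrho^2=\|x\|^2/(\|x\|^2+\sigma^2)$, and $g\in\mathbb R^{m_1}$ and $g'\in\mathbb R$ are independent and standard Gaussian. Its mean square deviation from $\varrho\sqrt{m_1}$ is at most $C$.

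Moreover, $\operatorname{Var}\|x\|^2\le Kk$. When $k/2\le\|x\|^2\le2k$, the choice of $m_1$ gives

$$\big|\varrho\sqrt{m_1}-\sqrt s\,\|x\|\big|\le 1+C\sqrt{s/k}\;\big|\|x\|^2-k\big|.$$

Chebyshev's inequality now yields $|d|\le C\sqrt{sK/\epsilon}\le B$, except with probability $\epsilon/4$.

After the orthogonal mixing, the actual cues differ from ideal cues (8) by a vector of norm $|d|$. By Lemma 1, the actual and ideal $p^j$ differ by $1/2$ or more in at most $4B^2\ell_j^{46}\le\ell_j^{47}$ positions. Since $k\ge\ell_J^{50}$, the actual decoder satisfies

$$|N_j|\le2\ell_j^{46}k,\qquad |\{t\in S:p^j_t<1/2\}|\le2k/\ell_j. \tag{14}$$

*The convex program.* Condition on $x$ and the weights, which are independent of $A_2$ and its noise. We use the following form of Gordon's theorem [14]. Let $f$ be a norm, and put $\mathcal W^2=\mathbb E\operatorname{dist}^2(g,\partial f(x))$ for a standard Gaussian $g\in\mathbb R^n$. With probability at least $1-\mathrm e^{-\tau^2/2}$, every $v$ with $f(x+v)\le f(x)$ satisfies

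$$\|A_2v\|\ge(\sqrt{m_2-1}-\mathcal W-\tau)\|v\|.$$

For the norm in (7), the inequality $\mathbb E(|g_t|-\lambda)_+^2\le\mathrm e^{-\lambda^2/2}$ gives

$$\mathcal W^2\le\sum_{t\in S}(1+\lambda_t^2)+\sum_{t\notin S}\mathrm e^{-\lambda_t^2/2}.$$

By (14), the second sum is at most $1+2k\sum_j\ell_j^{-4}\le k$. An index in $N_{j+1}\setminus N_j$ has $p_t^j<1/2$, and an index outside $N_J$ has $p_t^J<1/2$. So the first sum is at most

$$k(1+100\ln\ell_1)+\sum_{j<J}\frac{200k\ln\ell_{j+1}}{\ell_j}+\frac{4k\ln n}{\ell_J}\le Ck\ln B.$$

Also $m_1\le Ck\ln B$. If the constant in the theorem is large enough, then except with probability $2\mathrm e^{-cm_2}$, the signal is feasible in (7) and

$$\tfrac12\sqrt{m_2}\,\|\tilde x-x\|\le\|A_2(\tilde x-x)\|\le4\sigma\sqrt{m_2}.$$

The total failure probability is at most $\epsilon/2+\sum_j10/\ell_j+2\mathrm e^{-cm_2}\le\epsilon$. ∎

### 4.5. Proof of Theorem 2

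Let $Q=\lfloor\min\{D/10,n/k\}\rfloor$, and fix $k$ disjoint groups of $Q$ positions. Form $S$ by choosing one position uniformly and independently from each group. Let $\xi$ be an independent vector that is standard Gaussian on these $kQ$ positions and zero elsewhere. Put $b=h*\xi$.

Since $\mathbb E\|b\|^2=kQ/D\le k/10$, the interference is admissible with probability at least $0.9$. The decoder therefore has error at most $\sqrt k/100$ with probability at least $0.81$.

Estimate the support by taking the largest entry of $|\tilde x|$ in each group. With probability at least $0.9$, at least $3k/4$ amplitudes have modulus $1/4$ or more. A wrong decision in such a group contributes at least $1/32$ to the squared error. Hence at least $k/2$ decisions are correct with probability at least $0.7$.

An estimate independent of $S$ achieves this with probability at most $2^kQ^{-k/2}$. Data processing for relative entropy gives

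$$I(x;y,w\mid A)\ge0.7k\big(\tfrac12\ln Q-\ln2\big)-\ln2.$$

On the other hand, $w$ is a function of $x+\xi$, and $y$ and $w$ are independent given $(x,A)$. The Gaussian channel bound gives

$$I(x;y,w\mid A)\le\frac k2+\frac m2\ln\Big(1+\frac k{\sigma^2}\Big).$$

Since $k/\sigma^2$ is constant, the two inequalities prove the theorem once $Q$ is large. ∎

## 5. CONCLUDING REMARKS

For signals with arbitrary support and random amplitudes, we have shown that a reference blurred by an unknown filter reduces the number of measurements from order $k\ln(n/k)$ to order $k\ln(2D)$. The bound depends on the bandwidth of the filter and not on its length or phase. It is optimal in the noisy setting of Theorem 2. By Proposition 1, the same decoder handles separately moving objects and local displacements.

The constants, especially the exponent in (4), were chosen to keep the proofs short and are far too large for practice. We make no claim about performance at small dimensions. The argument also needs the density of the amplitudes and their independence from the filter and the interference. Whether an efficient decoder can dispense with these assumptions remains open.

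## 6. REFERENCES

[1] C. Ravazzi and E. Magli, "Laplace mixtures models for efficient compressed sensing with side information," in *Proc. IEEE ICASSP*, 2017.

[2] J. F. C. Mota, N. Deligiannis, and M. R. D. Rodrigues, "Compressed sensing with prior information: Optimal strategies, geometry, and bounds," arXiv:1408.5250.

[3] N. Vaswani and W. Lu, "Modified-CS: Modifying compressive sensing for problems with partially known support," *IEEE Trans. Signal Processing*, vol. 58, 2010.

[4] A. Ma, Y. Zhou, C. Rush, D. Baron, and D. Needell, "An approximate message passing framework for side information," arXiv:1807.04839.

[5] H. Ohlsson, Y. C. Eldar, A. Y. Yang, and S. S. Sastry, "Compressive shift retrieval," arXiv:1303.4996.

[6] N. P. Bertrand, A. S. Charles, J. Lee, P. B. Dunn, and C. J. Rozell, "Efficient tracking of sparse signals via an earth mover's distance dynamics regularizer," *IEEE Signal Processing Letters*, vol. 27, 2020.

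[7] A. Ahmed, B. Recht, and J. Romberg, "Blind deconvolution using convex programming," *IEEE Trans. Information Theory*, vol. 60, 2014.

[8] H.-W. Kuo, Y. Zhang, Y. Lau, and J. Wright, "Geometry and symmetry in short-and-sparse deconvolution," *SIAM J. Mathematics of Data Science*, vol. 2, 2020.

[9] Y. Li and Y. Bresler, "Multichannel sparse blind deconvolution on the sphere," *IEEE Trans. Information Theory*, vol. 65, 2019.

[10] K. Jaganathan, S. Oymak, and B. Hassibi, "Sparse phase retrieval: Uniqueness guarantees and recovery algorithms," *IEEE Trans. Signal Processing*, vol. 65, 2017.

[11] Y. Deshpande and A. Montanari, "Finding hidden cliques of size $\sqrt{N/e}$ in nearly linear time," *Foundations of Computational Mathematics*, vol. 15, 2015.

[12] M. Brennan, G. Bresler, and W. Huleihel, "Reducibility and computational lower bounds for problems with planted sparse structure," in *Proc. COLT*, 2018.

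[13] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Preserving statistical validity in adaptive data analysis," in *Proc. ACM STOC*, 2015.

[14] V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky, "The convex geometry of linear inverse problems," *Foundations of Computational Mathematics*, vol. 12, 2012.
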